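\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\X}{\bm{X}}
\newcommand{\G}{\bm{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\title{A Short Convergence Proof for Pruned and Quantized Federated Learning over Unreliable Links via One Variance Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) at the wireless edge must cope with pruned models, quantized gradients and lost packets. Hou et al.\ bound the joint effect of these impairments in the main theorem on their FedDPQ framework. Their proof expands the update into ten auxiliary terms and imports an estimate for the correlation between two received packets. We give a short, self-contained proof that needs no such estimate. It rests on one variance inequality for the average of the received packets, obtained by separating the first transmission attempt from the retransmissions. A standard descent step then yields the theorem with its original constants. The argument also removes a term that can be exponential in the number of sampled devices, and it widens the learning-rate range from $\eta<1/(16L)$ to $\eta\le 1/L$.
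\end{abstract}

\section{Introduction}

Edge devices that train vision models have little energy to spend on computation or communication. In federated learning (FL) \cite{mcmahan}, they can save energy by pruning the model, quantizing the gradient and lowering the transmit power. Each saving degrades the update that reaches the server, so tuning them together requires a convergence bound that covers all three. Hou et al.\ \cite[Theorem~1]{hou} provide such a bound for their FedDPQ framework and build their energy model on it.

The obstacle to proving it is dependence between packets. The server averages whatever it receives, conditionally on receiving something from the devices it has sampled. When the links differ in quality, this conditioning correlates the senders of the received packets, and the cross terms in the second moment of the update do not vanish. The proof in \cite{hou} isolates these terms through nested decompositions and then quotes a bound for them from \cite{toe}.

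We avoid that estimate through two observations. First, if the initial attempt delivers anything, the senders of the delivered packets are independent and identically distributed (i.i.d.). Second, a packet is at least as likely to be the only one received as it is to be received in a retransmission. Retransmissions can therefore be charged to rounds with a single received packet, and those rounds have no cross terms.

This paper contributes the following.
\begin{itemize}
\item We prove a variance inequality for the received average whose constant does not depend on the outage probabilities or on the number of sampled devices (Lemma~\ref{lem:var}).
\item We deduce \cite[Theorem~1]{hou} for arbitrary, non-uniform outage probabilities (Corollary~\ref{cor:hou}). No lemma of \cite{hou} or \cite{toe} is assumed.
\item The bound that the argument produces is stronger (Theorem~\ref{thm:main}). It has no correlation term and holds for all $0<\eta\le 1/L$.
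\end{itemize}

Section~II discusses earlier work, and Section~III fixes the model. Section~IV states the results, and Section~V concludes. The two main arguments are in Appendices~A and~B. Appendix~C concerns two misprints in \cite{hou} and is not part of the proof.

\section{Related Literature}

The closest predecessor of \cite{hou} is the work of Wang, Xu, Shi and Chang \cite{toe}. It supplies the retransmission model, the weights $\bar\alpha_u$ and $\bar\beta_u$ used below, and the correlation estimate quoted in \cite[Eq.~(B.10)]{hou}. It measures the bias caused by outages with a chi-square divergence, following \cite{nova}. A later bound for the same channel model \cite{cote} has no correlation term. However, it weights data heterogeneity by $\bar\beta_u$, which exceeds $\bar\alpha_u$ by a factor as large as the number of sampled devices, so it does not recover the theorem of \cite{hou}. Fraboni et al.\ \cite{fraboni} relate convergence to the variances and covariances of the aggregation weights. They require unbiased weights, which non-uniform outages do not provide in general.

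Several of our steps are known, and we reprove them for completeness. The pruning estimate is the top-$k$ inequality of \cite{stich}, and the rounding estimate appears in \cite{zheng,toe}. The descent step is the one for biased stochastic gradients in Ajalloeian and Stich \cite[Lemma~2]{biased}. The bias is bounded by the same two Cauchy--Schwarz inequalities as in \cite[Eqs.~(A.3), (A.4)]{hou}. The new ingredient is Lemma~\ref{lem:var}, which we have not seen elsewhere.

\section{System Model}

\subsection{Basic FL Framework}
There are $U$ devices with losses $F_u:\mathbb{R}^V\to\mathbb{R}$ and data proportions $\tau_u>0$ summing to one. The global loss $F=\sum_u\tau_uF_u$ has a minimizer $\w^*$. Device $u$ has a pruning ratio $\rho_u$, a bit width $\delta_u$ and an outage probability $q_u\in[0,1)$. The augmentation and power strategies of FedDPQ are fixed in advance. They serve only to determine the local data and the $q_u$, which we leave arbitrary.

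In round $t$, the server fills $S$ \emph{slots} with devices $u_1,\dots,u_S$, drawn i.i.d.\ from $(\tau_u)$ independently of the past, and sends them $\w^{t-1}$.

\subsection{Pruning, Quantization and Transmission Outage}

\subsubsection{Model Pruning}
Device $u$ sets to zero the $\rho_uV$ coordinates of $\w^{t-1}$ with the smallest modulus. It computes a mini-batch gradient $\bm g_u^t$ at the resulting point $\widetilde{\w}_u^t$.

\subsubsection{Gradient Quantization}
Coordinate $v$ of $\bm g_u^t$ (or its modulus, with the sign sent separately) lies in a range $[\underline g_{u,v}^t,\bar g_{u,v}^t]$ spanned by $2^{\delta_u}$ equally spaced levels. A value $z$ between adjacent levels $b<b'$ is rounded to $b'$ with probability $(z-b)/(b'-b)$, and to $b$ otherwise. The result is the packet $\Q(\bm g_u^t)$. As in \cite[Eqs.~(A.1), (B.3), (B.5)]{hou}, each slot has its own independent mini-batch, rounding and link outcomes, even when a device is drawn twice.

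\subsubsection{Transmission Error}
In one attempt, the packet of slot $i$ is lost with probability $q_{u_i}$, independently of its content. If all $S$ packets are lost, the same slots try again independently until something arrives. Let $\B\ne\emptyset$ be the set of slots received in the last attempt, and put $K=|\B|$. With $\pi=\prod_{j=1}^Sq_{u_j}$, every nonempty $B\subseteq\{1,\dots,S\}$ satisfies
\begin{equation}\label{eq:law}
\Pr(\B=B\mid u_1,\dots,u_S)=\frac{\prod_{i\in B}(1-q_{u_i})\prod_{j\notin B}q_{u_j}}{1-\pi},
\end{equation}
which is the law used in \cite[Eq.~(A.1)]{hou}. The update is
\begin{equation}
\w^t=\w^{t-1}-\eta\G^t,\qquad \G^t=\frac1K\sum_{i\in\B}\Q(\bm g_{u_i}^t).
\end{equation}
If $n_u$ counts the slots $i\in\B$ with $u_i=u$, the weights of \cite[Eqs.~(A.1), (B.1)]{hou} are
\begin{equation}\label{eq:weights}
\bar\beta_u=\E[n_u/K],\qquad \bar\alpha_u=\E[n_u/K^2].
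\end{equation}
In particular, $0\le\bar\alpha_u\le\bar\beta_u$.

\section{Convergence Analysis}

For a random vector, we write $\Var(\X)=\E\|\X-\E\X\|^2$. The symbols $\E_t$ and $\Var_t$ denote conditioning on everything before round $t$.

\subsection{Basic Assumptions}
We work under the four hypotheses of \cite{hou}, for all $u$ and $t$. The last two are needed only along the iterates.

\begin{assumption}\label{as:smooth}
The gradient $\nabla F_u$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:noise}
A mini-batch gradient of $F_u$ at any point $\w$ has mean $\nabla F_u(\w)$ and variance at most $\sigma^2$.
\end{assumption}
\begin{assumption}\label{as:het}
$\E\|\nabla F_u(\w^t)-\nabla F(\w^t)\|^2\le Z_u^2$.
\end{assumption}
\begin{assumption}\label{as:moment}
$\E\|\w^t\|^2\le\Gamma^2$.
\end{assumption}

For a run of $\Omega$ rounds, put $D_0=\E F(\w^0)-F(\w^*)$ and
\begin{equation}\label{eq:defs}
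\chi^2_{\bm\beta\|\bm\tau}=\sum_u\frac{(\bar\beta_u-\tau_u)^2}{\tau_u},\qquad
J_u^t=\frac{\sum_{v=1}^V\E\big[(\bar g_{u,v}^t-\underline g_{u,v}^t)^2\big]}{4(2^{\delta_u}-1)^2},\qquad
\bar J_u=\frac1\Omega\sum_{t=1}^\Omega J_u^t.
\end{equation}
The expectation in $J_u^t$ disappears when the ranges are treated as given numbers, as they are in \cite{hou}.

The main text of \cite{hou} omits the square on the norm in Assumption~\ref{as:het} and the denominator $\tau_u$ in $\chi^2_{\bm\beta\|\bm\tau}$. Both are misprints. The forms above are the ones used in its proof \cite[Eq.~(A.3)]{hou} and in \cite{toe}, and Appendix~C shows that either omission makes the theorem false.

\subsection{Convergence Analysis}
The first two lemmas record the standard facts about a single packet.

\begin{lemma}\label{lem:prune}
$\E\|\nabla F_u(\widetilde{\w}_u^t)-\nabla F_u(\w^{t-1})\|^2\le L^2\Gamma^2\rho_u$.
\end{lemma}
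\begin{proof}
The smallest $\rho_uV$ squared coordinates carry at most a fraction $\rho_u$ of the total, so $\|\widetilde{\w}_u^t-\w^{t-1}\|^2\le\rho_u\|\w^{t-1}\|^2$. Now apply Assumptions~\ref{as:smooth} and~\ref{as:moment}.
\end{proof}

\begin{lemma}\label{lem:quant}
We have $\E_t\Q(\bm g_u^t)=\nabla F_u(\widetilde{\w}_u^t)$, and $\nu_u^t=\Var_t(\Q(\bm g_u^t))$ satisfies $\E\nu_u^t\le\sigma^2+J_u^t$.
\end{lemma}
\begin{proof}
The rounding of $z\in[b,b']$ has mean $z$ and variance $(z-b)(b'-z)\le(b'-b)^2/4$. Sum over the coordinates, and use Assumption~\ref{as:noise} with the law of total variance.
\end{proof}

The third lemma handles all the dependence between packets.

\begin{lemma}\label{lem:var}
For any fixed vectors $\x_1,\dots,\x_U$,
\begin{equation}
\Var\Big(\frac1K\sum_{i\in\B}\x_{u_i}\Big)\le4\sum_u\bar\alpha_u\|\x_u\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Appendix~A contains the argument.
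\end{proof}

One descent step turns these lemmas into a convergence bound.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:smooth}--\ref{as:moment}, for $0<\eta\le1/L$ and $\Omega\ge1$,
\begin{equation}\label{eq:main}
\begin{aligned}
\frac1\Omega\sum_{t=1}^\Omega\E\|\nabla F(\w^{t-1})\|^2
\le{}&\frac{2D_0}{\eta\Omega}
+2\chi^2_{\bm\beta\|\bm\tau}\sum_u\tau_uZ_u^2
+2L^2\Gamma^2\Big(\sum_u\bar\beta_u^2\Big)\Big(\sum_u\rho_u\Big)\\
&+L\eta\sum_u\bar\alpha_u\big(\sigma^2+\bar J_u+8Z_u^2+8L^2\Gamma^2\rho_u\big).
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
Appendix~B contains the argument.
\end{proof}

The theorem of Hou et al.\ is a termwise weakening of \eqref{eq:main}. We state it with its common denominator moved to the left.

\begin{corollary}[{\cite[Theorem~1]{hou}}]\label{cor:hou}
Let $q_{\max}=\max_uq_u$ and $\bar q=\sum_u\tau_uq_u$. Under Assumptions~\ref{as:smooth}--\ref{as:moment}, for $0<\eta<1/(16L)$,
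\begin{equation}\label{eq:hou}
\begin{aligned}
&\Big(\frac\eta2-8L\eta^2\Big)\frac1\Omega\sum_{t=1}^\Omega\E\|\nabla F(\w^{t-1})\|^2\\
&\quad\le\frac{D_0}{\Omega}+\eta\chi^2_{\bm\beta\|\bm\tau}\sum_u\tau_uZ_u^2
+\eta L^2\Gamma^2\Big[\Big(\sum_u\bar\beta_u^2\Big)\Big(\sum_u\rho_u\Big)+4\eta L\sum_u\bar\beta_u\rho_u\Big]\\
&\qquad+L\eta^2\sum_u\bar\alpha_u\big(2\sigma^2+\bar J_u+8Z_u^2\big)
+8L\eta^2\sum_{k=2}^S\binom Sk\frac{q_{\max}^{S-k}}{1-q_{\max}^S}\sum_u\tau_u(q_u-\bar q)^2Z_u^2 .
\end{aligned}
\end{equation}
\end{corollary}
\begin{proof}
Multiply \eqref{eq:main} by $\eta/2$. The left side is then at least that of \eqref{eq:hou}. Since $\bar\alpha_u\le\bar\beta_u$, each term on the right is at most its counterpart in \eqref{eq:hou}. The remaining, last term of \eqref{eq:hou} is nonnegative.
\end{proof}

That last term is the one imported from \cite{toe}. For fixed $q_{\max}>0$, its coefficient grows like $(1+q_{\max})^S$. Theorem~\ref{thm:main} shows that it can be deleted.

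\section{Conclusion}
The convergence theorem for FedDPQ follows from a standard descent step and one variance inequality. Separating the first attempt from the retransmissions makes the correlation estimate unnecessary and improves the bound. Since Lemma~\ref{lem:var} holds for arbitrary vectors, it may also shorten analyses with several local steps per round, such as that of \cite{toe}. We have not tried to optimize its constant.

\appendices

\section{Proof of Lemma~\ref{lem:var}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Put
\[
\X=\frac1K\sum_{i\in\B}\x_{u_i},\qquad Y=\frac1{K^2}\sum_{i\in\B}\|\x_{u_i}\|^2,
\]
so that $\E Y=\sum_u\bar\alpha_u\|\x_u\|^2$ by \eqref{eq:weights}. Let $A$ be the event that the first attempt delivers a packet. Since $\X=\X\one_A+\X\one_{A^c}$,
\begin{equation}
\Var(\X)\le2\Var(\X\one_A)+2\,\E\big[\|\X\|^2\one_{A^c}\big].
\end{equation}
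We show that the variance and the expectation on the right are each at most $\E Y$.

\emph{1) The first attempt.}
The $S$ pairs (device, outcome of the first attempt) are i.i.d., and an event $A\cap\{\B=B\}$ prescribes the outcome in each pair separately. Given this event, the vectors $\x_{u_i}$, $i\in B$, are therefore independent, with a common mean $\bm\mu$ that does not depend on $B$. Hence $\E[\X\one_A]=\Pr(A)\bm\mu$, and each of the $K(K-1)$ cross products in $K^2\|\X\|^2$ has conditional mean $\|\bm\mu\|^2$. It follows that
\begin{equation}
\Var(\X\one_A)\le\E Y+\|\bm\mu\|^2\big(\Pr(A,\,K\ge2)-\Pr(A)^2\big)\le\E Y .
\end{equation}
For the last inequality, inspect the slots of the first attempt in order. After the first success, a second must come from fewer than $S$ fresh slots, so its conditional probability is at most $\Pr(A)$.

\emph{2) The retransmissions.}
Given $u_1,\dots,u_S$, the first attempt fails with probability $\pi$, and the transmission then starts afresh. By \eqref{eq:law},
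\begin{equation}
\Pr(A^c,\,i\in\B\mid u_1,\dots,u_S)=\pi\,\frac{1-q_{u_i}}{1-\pi}=q_{u_i}\Pr(\B=\{i\}\mid u_1,\dots,u_S).
\end{equation}
Convexity gives $\|\X\|^2\le\sum_{i\in\B}\|\x_{u_i}\|^2$. As $q_{u_i}\le1$, we conclude that
\begin{equation}
\E\big[\|\X\|^2\one_{A^c}\big]\le\sum_{i=1}^S\E\big[\|\x_{u_i}\|^2\one_{\{\B=\{i\}\}}\big]=\E\big[Y\one_{\{K=1\}}\big]\le\E Y .
\end{equation}
This proves the lemma. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}
\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

Fix $t$, write $\w=\w^{t-1}$, and let $\bm m=\E_t\G^t$. Smoothness of $F$ and $L\eta\le1$ give
\begin{equation}\label{eq:descent}
\begin{aligned}
\E_tF(\w^t)-F(\w)
&\le-\eta\langle\nabla F(\w),\bm m\rangle+\frac{L\eta^2}2\big(\|\bm m\|^2+\Var_t(\G^t)\big)\\
&\le-\frac\eta2\|\nabla F(\w)\|^2+\frac\eta2\|\bm m-\nabla F(\w)\|^2+\frac{L\eta^2}2\Var_t(\G^t).
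\end{aligned}
\end{equation}
Set $\x_u=\bm d_u+\bm e_u$, where
\[
\bm d_u=\nabla F_u(\w)-\nabla F(\w),\qquad \bm e_u=\nabla F_u(\widetilde{\w}_u^t)-\nabla F_u(\w).
\]
These vectors are determined by the past. Assumption~\ref{as:het} and Lemma~\ref{lem:prune} give $\E\|\bm d_u\|^2\le Z_u^2$ and $\E\|\bm e_u\|^2\le L^2\Gamma^2\rho_u$. Given the past, the sampled devices and $\B$, the packets are independent. By Lemma~\ref{lem:quant}, $\G^t$ then has mean $\nabla F(\w)+K^{-1}\sum_{i\in\B}\x_{u_i}$ and variance $K^{-2}\sum_{i\in\B}\nu_{u_i}^t$.

\emph{1) Bias.}
By \eqref{eq:weights} and $\sum_u\tau_u\bm d_u=\bm 0$,
\[
\bm m-\nabla F(\w)=\sum_u\bar\beta_u\x_u=\sum_u\frac{\bar\beta_u-\tau_u}{\sqrt{\tau_u}}\,\sqrt{\tau_u}\,\bm d_u+\sum_u\bar\beta_u\bm e_u .
\]
Applying Cauchy--Schwarz to each of the last two sums yields
\begin{equation}\label{eq:bias}
\E\|\bm m-\nabla F(\w)\|^2\le2\chi^2_{\bm\beta\|\bm\tau}\sum_u\tau_uZ_u^2+2L^2\Gamma^2\Big(\sum_u\bar\beta_u^2\Big)\Big(\sum_u\rho_u\Big).
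\end{equation}

\emph{2) Variance.}
The law of total variance and Lemma~\ref{lem:var} give $\Var_t(\G^t)\le\sum_u\bar\alpha_u(\nu_u^t+4\|\x_u\|^2)$. Since $\|\x_u\|^2\le2\|\bm d_u\|^2+2\|\bm e_u\|^2$,
\begin{equation}\label{eq:variance}
\E\Var_t(\G^t)\le\sum_u\bar\alpha_u\big(\sigma^2+J_u^t+8Z_u^2+8L^2\Gamma^2\rho_u\big).
\end{equation}

Take expectations in \eqref{eq:descent}, insert \eqref{eq:bias} and \eqref{eq:variance}, and sum over $t=1,\dots,\Omega$. The left side telescopes to $\E F(\w^\Omega)-\E F(\w^0)\ge-D_0$. Rearranging and dividing by $\eta\Omega/2$ gives \eqref{eq:main}. \hfill$\square$

\section{Necessity of the Two Corrections}

Take $V=1$, $U=4$, $S=2$, $\tau_u=1/4$ and $(q_u)=(0,0,\frac12,\frac12)$. Let $F_u(w)=\frac12(w-c_u)^2$ with $(c_u)=(4,4,-4,-4)$, so that $\nabla F(w)=w$ and $|\nabla F_u-\nabla F|=4$. Use exact gradients and no pruning. Make the quantization exact by placing each value at an endpoint of a range of length one. Starting from $w^0=0$ with $\eta<1/16$, the iterates stay in $[-4,4]$.

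The two reliable devices have total expected weight $\frac14\cdot1+\frac12\cdot\frac34=\frac58$. Thus $(\bar\beta_u)=(5,5,3,3)/16$ and $\sum_u\bar\beta_uc_u=1$, so $\E w^t=1-(1-\eta)^t$. For every such $\eta$, the average of $\E|\nabla F(w^{t-1})|^2$ therefore has lower limit at least $1$ as $\Omega\to\infty$.

Letting $\Omega\to\infty$ and then $\eta\to0$, the bound on this average given by \eqref{eq:hou} tends to $2\chi^2_{\bm\beta\|\bm\tau}\sum_u\tau_uZ_u^2$. With the definitions of Section~IV, this limit is $2\cdot\frac1{16}\cdot16=2$. Without the denominator in $\chi^2_{\bm\beta\|\bm\tau}$, it would be $2\cdot\frac1{64}\cdot16=\frac12$. Without the square in Assumption~\ref{as:het}, it would be $2\cdot\frac1{16}\cdot4=\frac12$. With both omissions it would be $\frac18$. Each of the last three values contradicts the lower bound $1$.

\end{document}
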